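\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\PV}{P_{\boldsymbol{V}}}
\newcommand{\PO}{P_{\boldsymbol{O}}}

\title{Sharpness of covariate-averaged bounds: A short proof by coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Instrumental variable bounds on a causal risk difference can be computed
within the strata of a covariate and then averaged. Jonzon, Gabriel,
Sj\"olander and Sachs showed, with the help of symbolic linear programming,
that the resulting bounds are sharp when a binary covariate is a confounded
parent of the exposure and the outcome and is independent of the instrument.
We give a short proof from first principles, in which neither the validity nor
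the sharpness of the Balke-Pearl bounds is assumed. The bounds follow from
inclusion-exclusion, and a model attaining them in all strata at once is read
off a $4\times4$ table with prescribed margins. The argument applies equally
to continuous covariates. We also prove the general equivalence between
uniform sharpness and sharpness of the average for finitely many strata, and
show that it can fail for infinitely many.
\end{abstract}

\section{Introduction}

When an exposure and an outcome are confounded, an instrumental variable (IV)
restricts the causal risk difference to an interval. For binary variables,
\citet{balke1997} found the narrowest such interval by symbolic linear
programming. If a covariate is also measured, one may follow \citet{cai2007}
and average the stratum-specific bounds. Whether the average is again the best
possible, or \textit{sharp}, depends on where the covariate sits in the causal
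model.

\citet{jonzon2025} settled this for a binary covariate that is independent of
the IV, may affect both the exposure and the outcome, and may share unmeasured
causes with them. Their main result, Proposition 4, states that the
conditional Balke-Pearl bounds are then uniformly sharp, and that their
average is valid and sharp. The proof, as outlined in their main text, obtains
the optimal bound for the whole model from the program \texttt{causaloptim},
relies on \citet{sachs2023} for the sharpness of the output, and matches the
output algebraically with the average. \citet{levis2023} prove sharpness of
the average in a model that imposes only conditional IV assumptions, taking
the Balke-Pearl theorem as their starting point.

A proof that works stratum by stratum has most of its difficulty in the
Balke-Pearl theorem itself. The closest complete proof by hand that we know is
that of \citet{richardson2024}. They first characterize the possible joint
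distributions of the two potential outcomes and then project onto the two
means. Each stage is a Fourier-Motzkin elimination with sixteen comparisons.
The second stage shows that the two means can take their extreme values
simultaneously, an observation they attribute to \citet{dawid2003}.
\citet{song2024} obtain the first stage, for all categorical IV models, from
Strassen's theorem, and \citet{kitagawa2021} treats general outcomes.
\citet{finkelstein2020} derive the bounds from logical relations between
counterfactual events, and our proof of validity is a version of theirs. For
sharpness they appeal to the linear programming solution.

In this article we couple the observed distributions in the two arms of the IV
directly with each other. Transport between the arms has been used by
\citet{miranda2026} to falsify IV models. Here it reduces the bounding problem
to maximizing two entries of a table. Each entry has an evident upper limit,
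and a single inequality shows that both limits are reached together. No
characterization of the potential outcome distributions, elimination of
variables, duality theorem or computer calculation is needed, and the
construction is the same whichever term of the bound is active. The complete
proof is in Section~\ref{sec:results}. Before it, in
Section~\ref{sec:general}, we treat the general equivalence stated as
Proposition 2 of \citet{jonzon2025}, on which our main proof does not depend.

\section{Preliminaries and Notation}

We keep the notation of \citet{jonzon2025}. Write $X$ for the exposure, $Y$
for the outcome, $Y(x)$ for the potential outcome under exposure $x$, and $S$
for an observed covariate with values in a standard Borel space $\mathcal{S}$
and distribution $P_S$. A causal model $G$ specifies a set $\mathcal{P}$ of
distributions $\PV$ of all variables, measured or not. The observed margin of
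$\PV$ is $\PO=o(\PV)$, and $\mathcal{O}=o(\mathcal{P})$.

The estimand $\theta(\PV)$ is the average of conditional estimands
$\theta_s(\PV)$. A conditional lower bound $L_s$ is a function of the observed
distribution given $S=s$, and $\bar L$ is the covariate-averaged bound:
\[
\theta=\int\theta_s\,dP_S(s),\qquad \bar L=\int L_s\,dP_S(s).
\]
Both integrands are assumed integrable. Whenever a bound is compared with an
estimand at $\PV$, the bound is evaluated at $o(\PV)$.

\section{Definitions}

The following notions are those of \citet{jonzon2025}.

\begin{definition}
The bound $\bar L$ is \textbf{valid} under $G$ if $\bar L\le\theta$ at every
$\PV\in\mathcal{P}$. It is \textbf{sharp} if, in addition, every
$\PO\in\mathcal{O}$ and $\varepsilon>0$ admit a $\PV\in o^{-1}(\PO)$ at which
$\theta<\bar L+\varepsilon$.
\end{definition}

\begin{definition}
The set $\{L_s\}$ is \textbf{pointwise valid} under $G$ if, at every
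$\PV\in\mathcal{P}$, $L_s\le\theta_s$ for $P_S$-almost every $s$. It is
\textbf{uniformly sharp} if, in addition, every $\PO\in\mathcal{O}$ and
$\varepsilon>0$ admit a single $\PV\in o^{-1}(\PO)$ at which
$\theta_s<L_s+\varepsilon$ for $P_S$-almost every $s$.
\end{definition}

\section{General Results}\label{sec:general}

\begin{proposition}\label{prop:general}
Let $\{L_s\}$ be pointwise valid under $G$. Then $\bar L$ is valid. If
$\{L_s\}$ is uniformly sharp, then $\bar L$ is sharp, and the converse holds
when $\mathcal{S}$ is finite.
\end{proposition}

\begin{proof}
The gaps $\Delta_s=\theta_s-L_s$ are almost everywhere nonnegative and have
mean $\theta-\bar L$. This gives the first two claims. For the converse, fix
$\PO$ and $\varepsilon$, and let $\alpha$ be the smallest positive value of
$P(S=s)$. Choose $\PV\in o^{-1}(\PO)$ with $\theta-\bar L<\alpha\varepsilon$.
In every stratum of positive probability,
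$\alpha\Delta_s\le\theta-\bar L<\alpha\varepsilon$.
\end{proof}

Proposition 2 of \citet{jonzon2025} states the equivalence with no condition
on $\mathcal{S}$. The next example shows that some condition is necessary.

\subsection{Example}

Let $P(S=s)=2^{-s}$ for $s=1,2,\dots$, let $X=0$, and let $Y(x)=xU$ with $U$
unmeasured. Take $\mathcal{P}=\{P^1,P^2,\dots\}$, where under $P^n$ the
variable $U$ is the indicator of $S=n$. Thus the exposure has an effect in
exactly one stratum, and all the $P^n$ have the same observed margin. For the
causal risk difference, the bounds $L_s=0$ are pointwise valid, and $\bar L=0$
is sharp because $\theta(P^n)=2^{-n}\to0$. However, $\theta_n(P^n)=1$ and
$P(S=n)>0$ for every $n$, so $\{L_s\}$ is not uniformly sharp.

\section{IV setting}

\subsection{Preliminaries and Notation}

Let $Z$, $X$ and $Y$ be binary, with $0<P(Z=1)<1$ so that the bounds are
defined. The model $G'$ consists of all systems of structural equations
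\begin{equation}\label{eq:model}
Z=g_Z(\epsilon_z),\quad S=g_S(U,\epsilon_s),\quad
X=g_X(U,Z,S,\epsilon_x),\quad Y=g_Y(U,X,S,\epsilon_y),
\end{equation}
in which the unrestricted, unmeasured variable $U$ and the four errors are
mutually independent. \citet{jonzon2025} take $S$ to be binary, which we do
not require. The estimand is the causal risk difference, whose conditional
version we write as
\begin{equation}\label{eq:theta}
\theta_s=P\{Y(0)=0\mid S=s\}+P\{Y(1)=1\mid S=s\}-1.
\end{equation}

Call a value $w=(y,x)$ of $(Y,X)$ a \textit{cell}, and call $w^*=(1-y,x)$ the
\textit{opposite} cell. Leaving the dependence on $s$ implicit, let
$p_z(y,x)=P(Y=y,X=x\mid Z=z,S=s)$, and for $x\in\{0,1\}$ put
\begin{align*}
k_x&=\min_{y\in\{0,1\}}\{1-p_0(y,x)-p_1(1-y,x)\},\\
m_x&=\min\{p_0(x,x),\ p_1(x,x),\ k_{1-x}\},\\
\ell_x&=p_0(x,x)+p_1(x,x)-m_x.
\end{align*}
The number $k_x$ is the slack in the instrumental inequalities of
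\citet{pearl1995} between the two arms at exposure level $x$. Written out,
$\ell_x$ is the usual four-term Balke-Pearl lower bound for
$P\{Y(x)=x\mid S=s\}$, and the conditional Balke-Pearl lower bound for
$\theta_s$ is
\begin{equation}\label{eq:L}
L_s=\ell_0+\ell_1-1.
\end{equation}
The Appendix converts \eqref{eq:L} to its familiar eight-term form.

\subsection{Results}\label{sec:results}

We need one elementary fact about tables. It is known, and appears for
instance as Theorem 2.1 of \citet{shinkawa2022}. We prove it with the standard
margin-preserving exchange on $2\times2$ subtables.

\begin{lemma}\label{lem:table}
Let $\mu,\nu\in[0,\infty)^n$ both have sum $M$, and suppose that
$\mu_i+\nu_i\le M$ for all $i$. Then there is a nonnegative $n\times n$ table
with row sums $\mu$, column sums $\nu$ and zero diagonal. It can be chosen to
depend measurably on $(\mu,\nu)$.
\end{lemma}

\begin{proof}
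Start from $t_{hj}=\mu_h\nu_j/M$, or from the zero table if $M=0$, and treat
$i=1,\dots,n$ in turn. The entries outside row $i$ and column $i$ have total
\[
R=M-\mu_i-\nu_i+t_{ii}\ge t_{ii}.
\]
If $t_{ii}>0$, then simultaneously for all $h\ne i$ and $j\ne i$, subtract
$t_{hj}t_{ii}/R$ from entries $(h,j)$ and $(i,i)$ and add it to entries
$(h,i)$ and $(i,j)$. This preserves the margins and nonnegativity, empties
entry $(i,i)$, and increases no diagonal entry. Each step is measurable.
\end{proof}

For binary $S$, the last sentence of the following statement is Proposition 4
of \citet{jonzon2025}.

\begin{proposition}\label{prop:main}
Under $G'$, for $P_S$-almost every $s$,
\begin{equation}\label{eq:main}
P\{Y(x)=x\mid S=s\}\ge\ell_x,\qquad x=0,1.
\end{equation}
Every $\PO\in\mathcal{O}$ is generated by a member of $G'$ in which
\eqref{eq:main} is an equality for both $x$ and almost every $s$.
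Consequently, $\{L_s\}$ is uniformly sharp for $\{\theta_s\}$, and $\bar L$ is
valid and sharp for $\theta$, under $G'$.
\end{proposition}

\begin{proof}
\textit{Validity.} Let $X(z)=g_X(U,z,S,\epsilon_x)$ and
$Y(x)=g_Y(U,x,S,\epsilon_y)$, and let $W_z=(Y(X(z)),X(z))$ be the cell that a
subject would occupy in arm $z$. Then $(Y,X)=W_Z$, and $Z$ is independent of
$(S,W_0,W_1)$, so $W_z$ has distribution $p_z$ given $S=s$. The cells $W_0$
and $W_1$ are never opposite, since equal exposures give equal outcomes.

Consider the events
\[
D_x=\{W_0=W_1=(x,x)\},\qquad E_x=\{W_0=(x,x)\text{ or }W_1=(x,x)\}.
\]
By inclusion-exclusion,
\begin{equation}\label{eq:ie}
P(E_x\mid S=s)=p_0(x,x)+p_1(x,x)-P(D_x\mid S=s).
\end{equation}
For either $y$, the three events $D_x$, $\{W_0=(y,1-x)\}$ and
$\{W_1=(1-y,1-x)\}$ are disjoint. Hence $P(D_x\mid S=s)$ is at most $k_{1-x}$.
It is also at most each $p_z(x,x)$, so
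\begin{equation}\label{eq:overlap}
0\le P(D_x\mid S=s)\le m_x.
\end{equation}
Since $E_x$ implies $Y(x)=x$, \eqref{eq:main} follows from \eqref{eq:ie} and
\eqref{eq:overlap}.

\medskip
\textit{The coupling.} Fix $\PO\in\mathcal{O}$. By \eqref{eq:overlap},
$m_0,m_1\ge0$ outside a null set of strata, which we discard. From both $p_0$
and $p_1$, remove mass $m_0$ at $(0,0)$ and mass $m_1$ at $(1,1)$. The
remainders $r_0$ and $r_1$ are nonnegative, and each has total $M=1-m_0-m_1$.
For any cell $w=(y,x)$, exactly one of $w$ and $w^*$ is $(x,x)$, and so
\begin{equation}\label{eq:key}
r_0(w)+r_1(w^*)=p_0(w)+p_1(w^*)-m_x\le 1-k_x-m_x\le 1-m_{1-x}-m_x=M.
\end{equation}
Lemma~\ref{lem:table}, with $\mu_w=r_0(w)$ and $\nu_w=r_1(w^*)$, therefore
gives a table on pairs of cells that has margins $r_0,r_1$ and vanishes on
opposite pairs. For each $x$, put the mass $m_x$ back at the pair
$((x,x),(x,x))$. The result is a distribution $\pi_s$, measurable in $s$, that
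has margins $p_0,p_1$, vanishes on opposite pairs, and gives mass at least
$m_x$ to $((x,x),(x,x))$.

\medskip
\textit{The attaining model.} Let $U=(\tilde S,\tilde W_0,\tilde W_1)$, where
$\tilde S\sim P_S$ and $(\tilde W_0,\tilde W_1)\sim\pi_s$ given $\tilde S=s$.
Let $Z$ have its observed distribution, independently of $U$. Set
$S=\tilde S$, let $X(z)$ be the exposure coordinate of $\tilde W_z$, and set
\[
Y(x)=\begin{cases}
x&\text{if $\tilde W_0=(x,x)$ or $\tilde W_1=(x,x)$,}\\
1-x&\text{otherwise.}
\end{cases}
\]
With $X=X(Z)$ and $Y=Y(X)$, these are equations of the form \eqref{eq:model}.
If $\tilde W_z=(x,x)$, then $Y(x)=x$. If $\tilde W_z=(1-x,x)$, then
$\tilde W_{1-z}$ is not the opposite cell $(x,x)$, so $Y(x)=1-x$. Hence
$W_z=\tilde W_z$, and $(Y,X)$ has distribution $p_z$ given $Z=z$ and $S=s$.
As $Z$ and $S$ are also independent under $\PO$, this model generates $\PO$.

In this model $\{Y(x)=x\}=E_x$ and $P(D_x\mid S=s)\ge m_x$, so \eqref{eq:ie}
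and \eqref{eq:overlap} give equality in \eqref{eq:main}. By \eqref{eq:theta}
and \eqref{eq:L}, we thus have $\theta_s\ge L_s$ almost everywhere in every
member of $G'$, and $\theta_s=L_s$ almost everywhere in this one. That is
uniform sharpness. Integrating over $s$ shows that $\bar L$ is valid and
attained.
\end{proof}

Replacing $Y$ by $1-Y$ maps $G'$ onto itself and changes the sign of $\theta$.
Proposition~\ref{prop:main} therefore also covers the upper bound for the risk
difference and, through \eqref{eq:main}, the lower and upper bounds for each
of $\mathbb{E}[Y(0)]$ and $\mathbb{E}[Y(1)]$.

Inequality \eqref{eq:key} explains why the two means can be made extreme
together. Removing $m_x$ lowers the mass of each opposite pair at exposure
level $x$ by exactly as much as it lowers the total. It uses up slack only at
level $1-x$, so $m_0$ and $m_1$ never compete.

\subsection{Example}

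Suppose that, in some stratum, $p_0$ and $p_1$ are the margins of
Table~\ref{tab:example}. Then $k_0=0.5$, $k_1=0.1$ and $m_0=m_1=0.1$, giving
$\ell_0=0.6$, $\ell_1=0.5$ and $L_s=0.1$. The body of the table is $\pi_s$.
The attaining model has $Y(0)=0$ exactly on the union of the first row and
first column, which has mass $0.6$. It has $Y(1)=1$ exactly on the union of
the last row and last column, which has mass $0.5$. Thus $\theta_s=0.1$.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc|c}
$W_0\backslash W_1$ & $(0,0)$ & $(1,0)$ & $(0,1)$ & $(1,1)$ & $p_0$\\ \hline
$(0,0)$ & \textbf{0.1} & $\times$ & 0.2 & 0 & 0.3\\
$(1,0)$ & $\times$ & 0 & 0.1 & 0 & 0.1\\
$(0,1)$ & 0 & 0 & 0.1 & $\times$ & 0.1\\
$(1,1)$ & 0.3 & 0.1 & $\times$ & \textbf{0.1} & 0.5\\ \hline
$p_1$ & 0.4 & 0.1 & 0.4 & 0.1 & 1
\end{tabular}
\caption{A coupling that attains the lower bound. Cells are written $(y,x)$,
crosses mark opposite pairs, and the bold entries are $m_0$ and $m_1$.}
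\label{tab:example}
\end{table}

\section{Conclusions}

We have derived the sharpness of the covariate-averaged Balke-Pearl bounds
under $G'$ from inclusion-exclusion and one fact about tables with zero
diagonal. The bounds are attained exactly, for discrete and continuous
covariates alike, and a constant covariate recovers the theorem of
\citet{balke1997}.

The construction needs the graph to let the distribution of $(W_0,W_1)$ vary
freely between strata. This freedom is lost when, for example, $S$ is a second
IV, where \citet{jonzon2025} show that averaging is not sharp. The proof also
uses that the IV has two levels. For instruments with more levels, the
characterizations of \citet{richardson2024} and \citet{song2024} remain the
appropriate tools.

\appendix
\section*{Appendix: The eight-term form of the bound}

For completeness we check that \eqref{eq:L} is the expression printed by
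\citet{balke1997}; see also \citet[Appendix B]{richardson2024}. Write
$z'=1-z$, and let $a_z,b_z,c_z,d_z$ denote
$p_z(0,0),p_z(1,1),p_z(1,0),p_z(0,1)$, which sum to one. By definition,
$\ell_0=\max_z\max\{a_z,A_z\}$ and $\ell_1=\max_z\max\{b_z,B_z\}$, where
\[
A_z=a_0+a_1+b_z+d_{z'}-1,\qquad B_z=b_0+b_1+a_z+c_{z'}-1.
\]
Eight of the sixteen sums in $\ell_0+\ell_1$ can be dropped, because
\begin{align*}
A_z+b_{z'}&=(a_z+b_z)-c_{z'}, & A_z+B_z&=(a_z+b_z)-c_z-d_z,\\
a_{z'}+B_z&=(a_z+b_z)-d_{z'}, & A_z+B_{z'}&=(a_{z'}+b_z)-c_{z'}-d_z.
\end{align*}
The remaining sums are $a_z+b_{z'}$, $a_z+b_z$, $A_z+b_z$ and $a_z+B_z$.
Subtracting one from each gives the Balke-Pearl expression
\[
L_s=\max_{z\in\{0,1\}}\max\left\{
\begin{array}{l}
a_z+b_{z'}-1,\\
-c_z-d_z,\\
b_z-c_z-d_z-b_{z'}-c_{z'},\\
a_z-c_z-d_z-a_{z'}-d_{z'}
\end{array}\right\}.
\]

\end{document}
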